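# Asynchronous Collaborative Learning Beyond One Third: The Optimal Error for Any Number of Faulty Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous collaborative learning is normally studied with fewer than a third of the machines faulty, because beyond that point the correct machines cannot agree on a model. We show that they can still learn. Under the assumptions used to analyze MoNNA (Farhadkhani et al., 2023), which tolerates $f<n/5$ faulty machines out of $n$, we present **BLiSS**, an algorithm that tolerates any $f<n/2$. Averaged over the correct machines, its squared gradient norm converges to $O\big((\tfrac{n}{n-2f})^2\zeta^2\big)$, where $\zeta^2$ is the unknown data heterogeneity. We prove that this is optimal for $f\ge n/4$, even on convex losses. More generally, for every $n$, $f$ and $u$, we determine up to absolute constants the smallest error that can be guaranteed to the $u$ worst-off correct machines. For a fixed faulty fraction between $1/3$ and $1/2$, the optimal average error is smaller by a factor of order $n$ than the guarantee of any common model, even one computed by a trusted server. The algorithm combines a *branching descent*, which works when the correct answers are a changing minority, with a *self-selection* rule that replaces agreement.

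## 1 Introduction

In collaborative learning, $n$ nodes with different data train without a central server. Node $i$ draws data from a distribution $\mathcal D_i$, which defines its local loss $Q^{(i)}(\theta)=\mathbb E_{x\sim\mathcal D_i}[q(\theta,x)]$ on $\mathbb R^d$. Up to $f$ nodes are faulty and may act arbitrarily. The correct nodes, forming a set $\mathcal C$ of size $n-f$, seek a stationary point of

$$Q(\theta):=\frac1{|\mathcal C|}\sum_{i\in\mathcal C}Q^{(i)}(\theta).$$

If the local gradients have variance $\zeta^2$ across $\mathcal C$, an error proportional to $\zeta^2$ is unavoidable (Karimireddy et al., 2022). We call it the *error floor*.

**The one-third barrier.** On an asynchronous network, a node can wait for only $n-f$ answers, of which $f$ may be false. Once $f\ge n/3$, the correct answers need not be a majority. The scheduler can also split the correct nodes into groups that finish without hearing from each other. Robust aggregation and agreement then both fail.

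**What a peer knows.** Two features of the work of Farhadkhani et al. (2023) suggest looking past this barrier. Their mixing rule exploits the fact that a peer has one vector it can trust, namely its own. Their definition of resilience also lets different nodes return different models. We ask how many faults such peers can tolerate, and at what error. A node's own data is not enough for this purpose: by training alone, it can end up exactly where its gradient is an outlier, with error of order $n\zeta^2$.

| Method | $f/n$ | Guarantee for | Floor$/\zeta^2$ | Gradients per node |
|---|---|---|---|---|
| Training alone | any | each node | $O(n)$ | $O(1/\epsilon^2)$ |
| MoNNA | $\le 1/11$ | each node | $O(f/n)$ | $O((1+f)/(n\epsilon^2))$ |
| MoNNA | $<1/5$ | each node | $O(f^2/n)$ | $O((1+f)^2/(n\epsilon^2))$ |
| **BLiSS** | $<1/2$ | average node | $O(k^2)$ | $\tilde O(k^4n/\epsilon^2)$ |
| **BLiSS**, sampled leaders | $<1/2$ | average node | $O(k^2)$ | $\tilde O(k^4/\epsilon^2)$ |

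*Table 1. Asynchronous non-convex learning, with $k=(n-f)/(n-2f)$. The last row holds with high probability over a public sample.*

### 1.1 Prior Work

El-Mhamdi et al. (2021) require the outputs to agree approximately. They show that asynchronous learning in this sense is possible exactly when $n>3f$. MoNNA reduces the gradient overhead to linear in $f$, provided $n\ge11f$. With a synchronous trusted server, any $f<n/2$ can be tolerated (Allouah et al., 2023; Shi et al., 2025). Later work on robust gossip and peer sampling also assumes synchrony (Gaucher et al., 2025; El Mrini et al., 2025). We know of no earlier asynchronous guarantee for $f\ge n/3$, under the assumptions of Section 2, that improves on training alone.

We use several known ideas. List-decodable learning returns a short list when correct data is a minority (Charikar et al., 2017). Our overlapping splits and their sum-of-squares potential adapt the multifilter of Diakonikolas et al. (2018, 2020). Liu et al. (2024) let a server keep a list of models from which clients choose locally, and analyze strongly convex losses on identically distributed data. Broadcast that limits the number of conflicting values appears in Bezerra et al. (2022), and committees in Bracha (1987). Our lower bound uses the partition argument of Bracha and Toueg (1985).

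### 1.2 Contributions

**Overview of BLiSS.** The name stands for *branching lists and self-selection*. Each leader runs a gradient descent that forks when the answers conflict, and obtains a short list containing a good model. It then broadcasts this list. Every node collects lists from many leaders, finds its best point in each by using its own gradient, and returns one of these points at random.

**Theoretical results.** Consider the mean error of the $u$ worst-off correct nodes. For $n>2f$, we prove that its optimal floor is

$$\Theta\left(\min\left\{n-f,\ \frac{f}{(n-3f)_++u}\Big(\frac{n-f}{n-2f}\Big)^2\right\}\right)\zeta^2 .$$

For $n\le2f$ it is $\Theta(n-f)\zeta^2$, as for training alone. The breakdown point is therefore $1/3$ for the worst node and $1/2$ for the average node. Like MoNNA, BLiSS uses signatures. A variant without signatures also reaches $1/2$.

**Branching descent.** The scheduler may supply a different minority of correct nodes at every step, so there is no fixed group to follow. Each branch instead records the nodes it has ruled out. The width of a split depends on the number of nodes it rules out, which avoids any logarithmic loss in the floor.

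**Self-selection.** A node's own gradient can mislead it at a point tailored to that node. At any one point, however, few nodes can be misled. We show that a random choice among echoed lists makes tailoring ineffective on average, although the nodes never agree on a list.

### 1.3 Paper Organization

Section 2 sets out the model. Section 3 gives the algorithm and the main theorems. Section 4 explains the analysis, Section 5 states the lower bounds, and Section 6 discusses limitations. Complete proofs are in the appendices.

## 2 Problem Statement

We write

$$h=n-f,\qquad m=n-2f,\qquad k=h/m\quad(\text{when } m\ge1).$$

Any $h$ nodes include at least $m$ correct ones.

**Communication model.** Nodes are joined by authenticated pairwise links. An adversary controls the faulty nodes and the delays, but must eventually deliver every message between correct nodes. It sees the whole past of the execution. It cannot predict future samples or coins, or forge a correct node's signature. The set $\mathcal C$ is fixed in advance, and nodes keep answering requests after they output.

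The first three assumptions below are those of Farhadkhani et al. (2023). The fourth bounds the initial gap that appears in their step size.

**Assumption 1.** For $i\in\mathcal C$, $\nabla Q^{(i)}$ is $L$-Lipschitz.

**Assumption 2.** Correct nodes draw independent, unbiased stochastic gradients of variance at most $\sigma^2$.

**Assumption 3.** For some $\zeta<\infty$ and all $\theta$, $\ \frac1h\sum_{i\in\mathcal C}\|\nabla Q^{(i)}(\theta)-\nabla Q(\theta)\|^2\le\zeta^2$.

**Assumption 4.** The common initial point satisfies $Q(\theta_0)-\inf Q\le\Delta$.

**Robustness.** An algorithm is given $n,f,L,\sigma,\Delta,\theta_0$ and a target $\epsilon>0$. As with MoNNA, it is not given $\zeta$. If node $i$ returns $\hat\theta^{(i)}$, define for $1\le u\le h$

$$\mathrm{Err}_u:=\max_{U\subseteq\mathcal C,\ |U|=u}\ \frac1u\sum_{i\in U}\mathbb E\big\|\nabla Q(\hat\theta^{(i)})\big\|^2 .$$

The $(f,\epsilon)$-resilience of Farhadkhani et al. (2023) is a bound on $\mathrm{Err}_1$. The error of the average node is $\mathrm{Err}_h$.

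**Definition 1.** The *optimal floor* $\kappa_u(n,f)$ is the infimum of all $\kappa$ with the following property. For every dimension and every choice of the inputs above, there is an algorithm under which, for all $\zeta$, all instances satisfying Assumptions 1–4 and all adversaries, every correct node outputs almost surely and $\mathrm{Err}_u\le\kappa\zeta^2+\epsilon$.

## 3 BLiSS

### 3.1 Description

Let $n>2f$. The algorithm uses a public set $P\subseteq[n]$ of *leaders*, by default $P=[n]$. It also uses an accuracy $\nu$ and a failure probability $\rho$, both set in Appendix A.2. An *estimate* by node $j$ at $\theta$ is a vector within $\nu$ of $\nabla Q^{(j)}(\theta)$ with probability at least $1-\rho$, computed from fresh samples (Lemma 1).

**Descent phase.** Each leader runs Algorithm 1. To *query* one or several points, it sends them to all nodes. Each node signs and returns the points together with its estimates there. The leader keeps the first $h$ answers. We denote their senders by $R$ and their vectors by $g_j(\theta)$. The set $R$ may change from query to query. A correct node evaluates at most $M:=\lceil1+L\Delta/\nu^2\rceil$ points for each leader.

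> **Algorithm 1: LIST.** All ties are broken by a fixed rule.
>
> 1. Set $\Theta=\{\theta_0\}$.
> 2. For each scale $w\in\{6k\nu,\,12k\nu,\,24k\nu,\dots\}$ with $T_w:=\lfloor L\Delta/(50w^2)\rfloor\ge1$, open the branch $(\theta_0,\emptyset,0)$. While some branch $(\theta,B,t)$ is open, close it and do the following.
>    - Query $\theta$. Let $A$ be the $h-|B|$ lowest-indexed nodes of $R\setminus B$. Call $j\in A$ *dense* if at least $m/2$ nodes $l\in A$ satisfy $\|g_l-g_j\|\le w$.
>    - **Split.** If two dense nodes have vectors more than $9w$ apart, compute the sets $X_1,X_2\subset A$ of Lemma 2. Open $(\theta,B\cup X_1,t)$ and $(\theta,B\cup X_2,t)$.
>    - **Report or step.** Otherwise, if some node is dense, let $g$ be its vector. If $\|g\|\le20w$, add $\theta$ to $\Theta$. If $\|g\|>20w$ and $t<T_w$, open $\big(\theta-\frac{10w}{L}\frac{g}{\|g\|},B,t+1\big)$.
> 3. **Prune.** Query all of $\Theta$ at once, and mark the nodes of $R$ unserved. While at least $\lceil m/4\rceil$ nodes are unserved, pick $\theta\in\Theta$ and a set $S$ of $\lceil m/4\rceil$ unserved nodes minimizing $\max_{j\in S}\|g_j(\theta)\|$. Mark $S$ served.
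> 4. Return the list $\Lambda$ of picked points.

**Broadcast phase.** Leader $p$ sends its transcript of signed answers to all nodes. Each node replays LIST on the first transcript it receives from $p$. If every query has $h$ validly signed answers from distinct nodes, it signs the resulting *entry* $(p,\Lambda)$ and returns this echo to $p$. The leader gathers $h$ echoes and sends them to all nodes as a certificate. This is signed echo broadcast (Cachin et al., 2011) with quorum $h$.

**Selection phase.** Let $r=\lceil|P|/4\rceil$. Node $i$ collects certified entries from $r$ distinct leaders, and computes an estimate at each of their points. The *score* of an entry is the smallest norm among its estimates. The $r$ entries of lowest score (here, all of them) each supply a *finalist*, which is the point attaining the score. The node returns a uniformly random finalist.

**Variant without signatures.** Take $P=[n]$ and $r=m$, and let leaders send only their lists. A node echoes to everyone the first list it receives from each leader, provided that it has between $1$ and $4k$ points, all within $\Delta/\nu$ of $\theta_0$. A node accepts an entry after $h$ matching echoes. It collects entries from $h$ distinct leaders and then selects as above.

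### 3.2 Computation & Communication Costs

A correct node computes at most $|P|(M+4k)$ estimates, and all local computation takes polynomial time. With signatures, correct nodes send $O(n|P|M)$ messages in total. The longest messages are the transcripts, which contain $O(nM)$ vectors.

### 3.3 Convergence & Robustness

> **Theorem 1.** Suppose that Assumptions 1–4 hold, that $n>2f$, and that at least a quarter of the leaders are correct (as is always true for $P=[n]$). Let $C=3\cdot10^5$. Under BLiSS every correct node outputs, and
> $$\frac1h\sum_{i\in\mathcal C}\mathbb E\big\|\nabla Q(\hat\theta^{(i)})\big\|^2\le Ck^2\zeta^2+\epsilon .$$
> The number of stochastic gradients computed by each correct node is
> $$O\Big(|P|\,k^4\Big(1+\frac{L\Delta}\epsilon\Big)\Big(1+\frac{\sigma^2}\epsilon\Big)\log\Big(2n+\frac{nL\Delta}\epsilon\Big)\Big).$$
> The variant without signatures satisfies the same bounds with $k^2,k^4$ replaced by $k^3,k^6$.

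**Corollary 1.** Let $P$ be a uniformly random set of $\min\{n,\lceil8\ln(1/\delta)\rceil\}$ nodes, chosen independently of $\mathcal C$. With probability at least $1-\delta$ over $P$, Theorem 1 applies to BLiSS with $|P|=O(1+\log(1/\delta))$.

This follows from Hoeffding's inequality, since more than half of the nodes are correct. For a fixed ratio $f/n\in(0,1/2)$, the cost is then $\tilde O(L\Delta\sigma^2/\epsilon^2)$, which is $\tilde O(f)$ times that of fault-free distributed SGD. The linear gradient overhead of MoNNA is thus kept up to logarithms.

> **Theorem 2.** Let $1\le f\le n-2$ and $1\le u\le h$. Up to absolute constant factors,
> $$\kappa_u(n,f)\asymp\begin{cases}\dfrac{f}{\max\{u,\ n-3f\}} & \text{if } n>3f,\\[2ex] h\,\min\{1,\ k^2/u\} & \text{if } 2f<n\le3f,\\[1ex] h & \text{if } n\le 2f.\end{cases}$$

**The price of a common model.** If all correct nodes return the same model, then $\mathrm{Err}_h=\mathrm{Err}_1$. Already at $n=3f+1$, where agreement is still possible, Theorem 2 gives $\kappa_1\asymp n$ and $\kappa_h\asymp1$. The theorem also shows that the averaging in Theorem 1 cannot be removed.

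## 4 Convergence Analysis

### 4.1 Branching Descent

Call the answers to LIST *$z$-sound* if, at every queried point $\theta$,

$$\sum_{j\in R\cap\mathcal C}\|g_j(\theta)-\nabla Q(\theta)\|^2\le hz^2. \tag{1}$$

**Proposition 1.** Whatever the answers, LIST queries at most $M$ points. It returns between $1$ and $4k$ points, all within $\Delta/\nu$ of $\theta_0$. If the answers are $z$-sound for some $z\ge\nu$, one returned point satisfies $\|\nabla Q(\theta)\|\le365kz$.

A branch that has ruled out the set $B$ uses $h-|B|$ answers. At most $f-|B\setminus\mathcal C|$ of these are faulty. Hence, whichever nodes respond,

$$|A\cap\mathcal C|\ge m-|B\cap\mathcal C| . \tag{2}$$

It therefore suffices that one branch rules out few correct nodes over its whole life. At a split, one child rules out a set in which at most a $1/(4k)$ fraction is correct. Since $|B|\le h$, following such children costs at most $m/4$ correct nodes, however long the descent lasts. Pruning then merges the scales, so $\zeta$ need not be known.

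### 4.2 Self-Selection

**Proposition 2.** Suppose that the estimates of the selection phase are all accurate to within $\nu$. Suppose that the correct nodes collect $D$ distinct entries altogether, each with at most $4k$ points. Suppose also that each correct node collects at least $r$ entries containing a point with $\|\nabla Q\|\le\tau$. Then the root mean square of $\|\nabla Q\|$ over the $hr$ finalists of the correct nodes is at most

$$\tau+2\nu+4\zeta\sqrt{kD/r}.$$

The bound depends on $D$ only through $D/r$. Echoing cannot stop a faulty leader from showing different lists to different nodes, but it limits that leader to $k$ lists. With signatures this gives $D/r\le4k$, even though $D$ may exceed $n$.

## 5 Lower Bounds

**Proposition 3.** Let $1\le f\le n-2$. Then

$$\kappa_u\ge\frac{2f}{\max\{u,n-3f\}}\ \ (n>3f),\qquad \kappa_u\ge\frac h{1920}\min\Big\{1,\frac{k^2}u\Big\}\ \ (2f<n\le3f),\qquad \kappa_u\ge\frac h{384}\ \ (n\le2f).$$

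These bounds hold on convex losses with exact gradients in dimension at most $n$. They allow signatures, shared randomness and unlimited computation. For $u=1$, they also hold if a trusted server without data is added to the network.

The two factors of $k$ have different sources. The scheduler isolates about $k$ groups of $m$ correct nodes. Within each group, the faulty nodes can imitate about $k$ unusual nodes, each with $m-1$ copies. An imitated node cannot exclude that all correct nodes share its loss, so it must optimize that loss. We construct losses for which doing so is harmful, although their total heterogeneity is small.

**Knowing $\zeta$.** With exact gradients and a known $\zeta$, a node could wait for $h$ answers of variance at most $\zeta^2$. By inequality (5) in Appendix C, their mean has squared error at most $4f\zeta^2/m$. Such a rule can block forever if $\zeta$ is underestimated. With noisy gradients and a finite budget, the quadratic lower bound survives even when $\zeta$ is known.

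**Proposition 4.** Let $2f<n\le3f$, $m\ge k^4$ and $\sigma>0$. Consider algorithms that are given $\zeta$, read their data only through stochastic gradients, and have a finite gradient budget in every execution. If such algorithms output almost surely and achieve $\mathrm{Err}_h\le\kappa\zeta^2+\epsilon$ for all inputs, then $\kappa\ge k^2/3840$.

For a fixed ratio $f/n<1/2$, the condition $m\ge k^4$ holds for all large $n$.

## 6 Concluding Remarks

We have determined the order of the error floor of asynchronous collaborative learning for any number of faults. One third is the limit for protecting every node, while the average node benefits from collaboration up to one half.

The results have limitations. Our constants are large, and we report no experiments. The gain over training alone relies on Assumption 3 being an average: if every node's deviation is at most $\zeta$, training alone already has floor $\zeta^2$. Two questions remain open. Without signatures, our upper and lower bounds differ by a factor of up to $k$. We also do not know whether near-linear overhead is possible beyond one third without the failure probability $\delta$ of Corollary 1.

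# Appendix

**Organization.** Appendix A proves Theorem 1 and Propositions 1 and 2. Appendix B proves Propositions 3 and 4. Appendix C proves Theorem 2.

## A Convergence Proof for BLiSS

### A.1 Skeleton of the Proof of Theorem 1

**Step I: Local estimates.** We use the median-of-means method of Nemirovski and Yudin (1983).

**Lemma 1.** For $\rho\le1/2$, an estimate can be computed from $O((1+\sigma^2/\nu^2)\log(1/\rho))$ stochastic gradients.

**Step II: Splitting.** The next lemma controls both the size of the tree and the cost of a split.

**Lemma 2.** Suppose that two dense nodes of $A$ have vectors more than $9w$ apart. Then one can compute disjoint nonempty sets $X_1,X_2\subset A$ such that:

1. $|A\setminus X_1|$ and $|A\setminus X_2|$ are at least $m/2$, and $|A\setminus X_1|^2+|A\setminus X_2|^2\le|A|^2$.
2. For every $y\in\mathbb R^d$, some $X\in\{X_1,X_2\}$ satisfies $\|g_l-y\|^2\ge mw^2/(8|X|)$ for all $l\in X$.

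**Step III: Descent.** Together with an analysis of pruning, the next lemma gives Proposition 1.

**Lemma 3.** Suppose that the answers are $z$-sound and that LIST runs a scale $w\ge6kz$. Then some branch at this scale reports a point with $\|\nabla Q\|\le30w$.

**Step IV: Broadcast.** This step supplies the hypotheses of Proposition 2.

**Lemma 4.** In both variants, every correct node outputs, and the correct nodes collect at most $k|P|$ distinct entries altogether.

### A.2 Proof of Theorem 1

Set

$$\nu^2=\frac{\epsilon}{2Ck^2},\qquad \Gamma=\sqrt{2L\Delta}+\frac{L\Delta}\nu,\qquad \rho=\min\Big\{\frac12,\ \frac{\epsilon}{2\Gamma^2n|P|(M+4k)}\Big\}.$$

Termination follows from Lemma 4. The gradient count follows from Lemma 1, since a node computes at most $|P|(M+4k)$ estimates and $k\le n$.

Let $Z$ be the mean of $\|\nabla Q\|^2$ over the $hr$ finalists of the correct nodes. Each node draws its output with a fresh coin after its finalists are fixed. Hence $\mathrm{Err}_h=\mathbb E[Z]$, even if the adversary reacts to earlier outputs.

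Every collected entry was replayed by a correct node, so its list is an output of LIST. Smoothness and Assumption 4 give $\|\nabla Q(\theta_0)\|^2\le2L\Delta$. By the distance bound in Proposition 1, we therefore always have $Z\le\Gamma^2$.

Let $\mathcal E$ be the event that all estimates of correct nodes are accurate to within $\nu$. Each estimate uses fresh samples, so a union bound gives $\Gamma^2\Pr(\mathcal E^c)\le\epsilon/2$.

Assume $\mathcal E$ and put $z=\zeta+\nu$. A vector signed by a correct node is one of its estimates at the signed point. By Assumption 3 and Minkowski's inequality, every valid transcript is thus $z$-sound, including those of faulty leaders. By Proposition 1, every collected entry contains a point with $\|\nabla Q\|\le365kz$. Lemma 4 gives $D/r\le4k$. Proposition 2 now yields

$$\sqrt Z\le365kz+2\nu+8k\zeta\le373kz .$$

Since $2\cdot373^2\le C$, we conclude that

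$$\mathrm{Err}_h\le Ck^2(\zeta^2+\nu^2)+\epsilon/2= Ck^2\zeta^2+\epsilon.$$

**Without signatures.** Take $\nu^2=\epsilon/(2Ck^3)$. The checks made before echoing ensure that every collected list has at most $4k$ points and that $Z\le\Gamma^2$. Among the $h$ entries collected by a node, at least $m=r$ belong to correct leaders. Each of these was echoed by a correct node, so it is that leader's true list. On $\mathcal E$, it contains a point with $\|\nabla Q\|\le365kz$. Moreover $D/r\le kn/m\le2k^2$. Proposition 2 gives $\sqrt Z\le373k^{3/2}z$ on $\mathcal E$, and we conclude as before. ∎

### A.3 Proof of Lemma 1

Compute $\lceil8\ln(1/\rho)\rceil$ batch means, each from $1+\lfloor36\sigma^2/\nu^2\rfloor$ samples. By Chebyshev's inequality, each is within $\nu/3$ of the local gradient with probability at least $3/4$. By Hoeffding's inequality, with probability at least $1-\rho$, more than half of them are.

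Return a mean that is within $2\nu/3$ of more than half of the means, or any mean if there is none. On the event above, such a mean exists. Since two majorities intersect, it is within $\nu$ of the local gradient. ∎

### A.4 Proof of Lemma 2

Let $j,j'$ be dense with $\ell:=\|g_{j'}-g_j\|>9w$. For $l\in A$, put $x_l=\langle g_l-g_j,\ g_{j'}-g_j\rangle/\ell$. Exchanging $j$ and $j'$ replaces $x_l$ by $\ell-x_l$. We may therefore assume that at most half of $A$ has $x_l<\ell/2$.

Define $c_0=w$ and $c_{s+1}=c_s+2^{-s/2}w$. Then $c_s<4.5w<\ell/2$ for all $s$. Let $a_s=|\{l:x_l\le c_s\}|$. We have $a_s\le|A|/2$ for all $s$, and $a_0\ge m/2$ because $j$ is dense.

Let $s$ be the least index with $a_{s+1}\le2a_s$. It exists because $(a_s)$ is bounded, and it satisfies $a_s\ge2^sm/2$. Set

$$X_1=\{l:x_l\le c_s\},\qquad X_2=\{l:x_l>c_{s+1}\}.$$

Write $a=|X_1|$, $b=|X_2|$ and $o=|A|-a-b$. Then $o\le a\le|A|/2\le b$.

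1. Both $o+b$ and $o+a$ are at least $a\ge m/2$. Also $|A|^2-(o+b)^2-(o+a)^2=2ab-o^2\ge0$.
2. The projection of $y$ lies on one side of $(c_s+c_{s+1})/2$. Let $X$ be the set on the other side. For $l\in X$ we have $\|g_l-y\|^2\ge2^{-s}w^2/4$. Since $|X|\ge a\ge2^sm/2$, this is at least $mw^2/(8|X|)$. ∎

### A.5 Proof of Lemma 3

We follow one path in the tree of branches. At a split, apply part 2 of Lemma 2 with $y=\nabla Q(\theta)$, and follow the child that adds the resulting set $X$ to $B$. By (1),

$$|X\cap\mathcal C|\le hz^2\cdot\frac{8|X|}{mw^2}\le\frac{8|X|}{36k}\le\frac{|X|}{4k}.$$

The sets added to $B$ are disjoint and $|B|\le h$. Hence $|B\cap\mathcal C|\le h/(4k)=m/4$ along the path. By (2), $A$ always contains at least $3m/4$ correct nodes.

By (1), at most $4hz^2/w^2\le m/9$ of these nodes are farther than $w/2$ from $\nabla Q(\theta)$. The others number at least $m/2$ and are within $w$ of each other, so they are all dense. Whenever there is no split, the vector $g$ therefore exists and satisfies

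$$\|g-\nabla Q(\theta)\|\le9w+w/2\le10w .$$

If $\|g\|\le20w$, the reported point has $\|\nabla Q(\theta)\|\le30w$. Otherwise $\langle\nabla Q(\theta),g/\|g\|\rangle>10w$. By smoothness, the step then decreases $Q$ by more than

$$\frac{100w^2}L-\frac L2\Big(\frac{10w}L\Big)^2=\frac{50w^2}L .$$

A total of $T_w+1$ such steps would decrease $Q$ by more than $\Delta$. So the case $\|g\|>20w$ cannot occur with $t=T_w$. The path has finitely many splits because $B$ grows at each one. It must therefore end with a report. ∎

### A.6 Proof of Proposition 1

**Number of queries.** Fix a scale and give a branch the weight $(h-|B|)^2=|A|^2$. The root has weight $h^2$. By part 1 of Lemma 2, splits do not increase the total weight, and every branch has weight at least $m^2/4$. The tree thus has at most $4k^2$ leaves, fewer than $4k^2$ splits, and at most $4k^2T_w$ steps. It adds at most $4k^2$ points to $\Theta$. Including the pruning query, the number of queried points is at most

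$$1+16k^2\sum_wT_w\le1+16k^2\cdot\frac43\cdot\frac{L\Delta}{50(6k\nu)^2}\le M .$$

**Size and location of the list.** A branch travels at most $T_w\cdot10w/L\le\Delta/(5w)\le\Delta/\nu$. Pruning makes at least one pick and at most $h/(m/4)=4k$ picks.

**A good candidate.** Let $w$ be the least number of the form $6k\nu2^j$, $j\ge0$, with $w\ge6kz$. Then $w\le12kz$. If $T_w\ge1$, Lemma 3 applies. Otherwise $\|\nabla Q(\theta_0)\|\le\sqrt{2L\Delta}<10w$. In both cases, some $\theta^*\in\Theta$ has $\|\nabla Q(\theta^*)\|\le360kz$.

**Pruning.** In the pruning query, let $I$ be the set of $j\in R\cap\mathcal C$ with $\|g_j(\theta^*)-\nabla Q(\theta^*)\|\le2kz$. By (1), $|I|\ge m-h/(4k^2)\ge3m/4$.

Call a pick *early* if at least $\lceil m/4\rceil$ nodes of $I$ are unserved when it is made. An early pick $(\theta,S)$ competes with $\theta^*$, so $\|g_j(\theta)\|\le362kz$ for all $j\in S$.

After the last early pick, fewer than $m/4$ nodes of $I$ are unserved. The early picks therefore serve more than $m/2$ correct nodes. One of them, say $(\theta,S)$, serves at least $m/(8k)=h/(8k^2)$ correct nodes. By (1), one of these nodes has $\|g_j(\theta)-\nabla Q(\theta)\|\le\sqrt8\,kz$. Hence $\|\nabla Q(\theta)\|\le365kz$. ∎

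### A.7 Proof of Lemma 4

By Proposition 1, a correct leader stays within its budget of $M$ points. All $h$ correct nodes therefore answer its queries and echo its entry. This entry eventually reaches every correct node with the required echoes. There are at least $\lceil|P|/4\rceil$ correct leaders, and there are $h$ of them when $P=[n]$. So every correct node collects enough entries.

A collected entry has $h$ echoes, of which at least $m$ come from correct nodes. Each of the $h$ correct nodes echoes at most one entry per leader. Each leader thus accounts for at most $h/m=k$ entries. ∎

### A.8 Proof of Proposition 2

For a correct node $i$ and an entry $\Lambda$, put $e_{i,\Lambda}=\max_{\theta\in\Lambda}\|\nabla Q^{(i)}(\theta)-\nabla Q(\theta)\|$. Assumption 3 holds at every point, however that point was chosen. Summing it over the at most $4kD$ points gives

$$\sum_{i\in\mathcal C}\sum_\Lambda e_{i,\Lambda}^2\le4kD\,h\zeta^2 .$$

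Over any $hr$ distinct pairs $(i,\Lambda)$, the root mean square of $e_{i,\Lambda}$ is thus at most $\beta:=2\zeta\sqrt{kD/r}$.

If $\Lambda$ contains a point with $\|\nabla Q\|\le\tau$, its score at node $i$ is at most $\tau+e_{i,\Lambda}+\nu$. Choose $r$ such entries for each correct node. By Minkowski's inequality, their scores have root mean square at most $\tau+\nu+\beta$. The same bound holds for the finalists, since they have the lowest scores.

The finalist of node $i$ in $\Lambda$ has $\|\nabla Q\|$ at most its score plus $\nu+e_{i,\Lambda}$. A second use of Minkowski's inequality gives the bound $\tau+2\nu+2\beta$. ∎

## B Proofs of the Lower Bounds

Fix $\kappa$ with the property in Definition 1, and consider the algorithm for a target $\epsilon$. We will let $\epsilon\to0$. Each construction uses a finite family of $1$-smooth losses that are bounded below and whose gradients differ by bounded amounts. We take $\theta_0=0$ and let $\Delta$ be the largest initial gap in the family. Every assignment of these losses then satisfies Assumptions 1–4 for some $\zeta$.

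### B.1 Two Lemmas

In a *closed run*, a set $H$ of $h$ nodes follows the algorithm on assigned losses. Messages inside $H$ are delivered in lockstep, and nothing arrives from outside. This is a legal execution with $\mathcal C=H$ and silent faulty nodes. So all nodes of $H$ output almost surely.

**Lemma 5.** Suppose that at least $m_+:=\max\{m,1\}$ nodes of a closed run hold the same loss $\Phi$. Then each of them satisfies $\mathbb E\|\nabla\Phi(\hat\theta^{(i)})\|^2\le h\epsilon$.

*Proof.* Take $m_+$ holders of $\Phi$ that include $i$, together with $h-m_+\le f$ nodes outside $H$. Declare these $h$ nodes correct and give them all the loss $\Phi$. The faulty nodes in $H$ behave as in the closed run, and the other faulty nodes are silent. Delay messages between $H$ and its complement until all of $H$ has output, which takes finite time almost surely. The outputs of $H$ are distributed as in the closed run. Here $Q=\Phi$ and $\zeta=0$, so the error of node $i$ is at most $u\,\mathrm{Err}_u\le h\epsilon$. ∎

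For $N\ge1$, let $\eta=1/(8\sqrt N)$. On $\mathbb R^N$, define

$$\Phi_0(\theta)=\log\Big(1+\sum_ce^{\theta_c}\Big),\qquad \Phi_b(\theta)=\log\Big(1+\eta e^{\theta_b}+\sum_{c\ne b}e^{\theta_c}\Big)-2\eta\theta_b\quad(b\in[N]).$$

These functions are convex and $1$-smooth. They are bounded below, since $\Phi_0\ge0$ and $\Phi_b\ge\log(1+\eta e^{\theta_b})-2\eta\theta_b$ with $0<2\eta<1$.

In the *planted instance*, for each $b\in[N]$ exactly one correct node holds $\Phi_b$. We call these nodes planted. All other correct nodes hold $\Phi_0$.

**Lemma 6.** Let $h\ge\max\{2,N\}$. The planted instance satisfies Assumption 3 with $\zeta^2=6/h$. Moreover, for $b\in[N]$, $\|\nabla\Phi_b(\theta)\|<\eta$ implies $\|\nabla Q(\theta)\|\ge1/8$.

*Proof.* Let $\pi=\nabla\Phi_0(\theta)$, a nonnegative vector whose entries sum to at most $1$. Then $\nabla\Phi_b=\pi^b-2\eta\mathbf e_b$, where

$$\pi^b_b=\frac{\eta\pi_b}{1-(1-\eta)\pi_b},\qquad \pi^b_c=\frac{\pi_c}{1-(1-\eta)\pi_b}\quad(c\ne b).$$

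Passing from $\pi$ to $\pi^b$ removes at most $\pi_b$ from coordinate $b$, and adds at most that amount to the other coordinates in total. So $\|\nabla\Phi_b-\nabla\Phi_0\|\le2\pi_b+2\eta$, and

$$\sum_{b}\|\nabla\Phi_b-\nabla\Phi_0\|^2\le\big(2+2\eta\sqrt N\big)^2\le6 .$$

The variance of the correct gradients is at most their mean squared distance to $\nabla\Phi_0$. This proves the first claim.

If $\pi_b\le1/2$, then $\pi_b^b\le\eta$, and so $\partial_b\Phi_b\le-\eta$. Hence $\|\nabla\Phi_b\|<\eta$ forces $\pi_b>1/2$. In that case $\partial_b\Phi_c\ge\pi_b>1/2$ for every $c\ne b$, including $c=0$. Therefore $\partial_bQ\ge\big((h-1)/2-\eta\big)/h\ge1/8$. ∎

By Lemma 6 and Markov's inequality, the node $i$ planted with $\Phi_b$ satisfies

$$\mathbb E\|\nabla Q(\hat\theta^{(i)})\|^2\ge\frac1{64}-N\,\mathbb E\|\nabla\Phi_b(\hat\theta^{(i)})\|^2 . \tag{3}$$

Suppose that Lemma 5 applies to all $N$ planted nodes. Then $6\kappa/h+\epsilon\ge\min\{1,N/u\}\,(1/64-Nh\epsilon)$. Letting $\epsilon\to0$ gives

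$$\kappa\ge\frac h{384}\min\Big\{1,\frac Nu\Big\}. \tag{4}$$

### B.2 Proof of Proposition 3

**Case $n\le2f$.** Take $N=h$ and let the faulty nodes be silent. This is a closed run with $m_+=1$. So Lemma 5 applies to every planted node, and (4) gives $\kappa\ge h/384$.

**Case $2f<n\le3f$.** Let $K=\lfloor k\rfloor\ge2$, $J=\min\{m,K-1\}$ and $N=KJ$. Choose disjoint groups $G_1,\dots,G_K$ of $m$ correct nodes each, and place $J$ planted nodes in each group.

The set $\mathcal F$ of faulty nodes runs one separate copy of the algorithm with each group. In the copy for $G_a$, each loss $\Phi_b$ planted in $G_a$ is also used by $m-1$ faulty nodes. The remaining faulty nodes use $\Phi_0$. This is possible because $J(m-1)\le(K-1)m\le h-m=f$. Faulty nodes only ever sign with their own keys.

Delay all messages between correct nodes that are not in the same group, until every group has output. Since $|G_a\cup\mathcal F|=h$, each copy is distributed as a closed run, so the delays are almost surely finite. Each planted loss has $m$ holders in its run. Lemma 5 therefore applies, and (4) holds.

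Finally, $Km\ge h/2$ and $K(K-1)\ge\frac29(K+1)^2\ge k^2/5$. Hence $N\ge\min\{h/2,k^2/5\}$. Since $u\le h$, the bound follows.

**Case $n>3f$.** Let $v=n-3f$ and $d=1$. Consider a closed run in which a set $G$ of $m$ nodes holds $\frac12(\theta-1)^2$ and the other $f$ nodes hold $\frac12\theta^2$. By Lemma 5, $\mathbb E(\hat\theta^{(i)}-1)^2\le h\epsilon$ for all $i\in G$.

Now declare $f$ members of $G$ faulty, without changing their behavior. Let the $f$ nodes outside the run be correct but delayed, with loss $\frac12\theta^2$. Then $Q'(\theta)=\theta-v/h$, $1-v/h=2f/h$ and $\zeta^2=2fv/h^2$. As $\epsilon\to0$, the error of each of the $v$ correct members of $G$ tends to $(2f/h)^2$. Therefore

$$\kappa\ge\frac{\min\{u,v\}}u\cdot\frac{2f}v=\frac{2f}{\max\{u,v\}} .$$

**A trusted server.** The first and third cases use a single closed run. For $u=1$, so does the second case if we keep one group and one planted node, and (4) still gives $h/384$. Adding a trusted server to that run changes nothing in the argument. ∎

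### B.3 Proof of Proposition 4

Use the construction for $2f<n\le3f$, and give the algorithm $\zeta^2=6/h$. Add independent $\mathcal N(0,\sigma^2I/N)$ noise to every gradient. Since $m\ge k^4$, we have $N=K(K-1)\in[k^2/5,k^2]$ and $m\ge N^2$.

Closed runs may now violate the announced $\zeta$, so we first check that they terminate. A closed run is determined by the algorithm's randomness and a bounded number of oracle replies. Given the past, each reply has an everywhere positive density, whatever the losses. The law of the run is therefore absolutely continuous with respect to its law when all nodes hold $\Phi_0$. That run terminates almost surely, and hence so does every closed run.

Put $S=h(\kappa\zeta^2+\epsilon)=6\kappa+h\epsilon$. The proof of Lemma 5 shows that the values $\mathbb E\|\nabla\Phi_b(\hat\theta^{(i)})\|^2$ of the $m$ holders of $\Phi_b$ sum to at most $S$.

Assign the node labels by a uniformly random permutation. Given the labels and losses in one closed run, the planted node is uniform among the holders of $\Phi_b$. On average, its value is thus at most $S/m\le S/N^2$. Summing (3) over the $N$ planted nodes gives $S\ge N/64-S$. Letting $\epsilon\to0$, we obtain $\kappa\ge N/768\ge k^2/3840$. ∎

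## C Proof of Theorem 2

We need two routine upper bounds. The second is the standard robust aggregation argument (see Allouah et al., 2023), applied to $h$ answers.

**Lemma 7.** We always have $\kappa_1\le h$. If $v=n-3f\ge1$, then $\kappa_1\le16f/v$.

*Proof.* Each node runs its own iteration $\theta_{t+1}=\theta_t-y_t/L$ for $T$ steps and returns a uniformly random iterate among $\theta_0,\dots,\theta_{T-1}$. Smoothness gives

$$2L\big(Q(\theta_{t+1})-Q(\theta_t)\big)\le-\|\nabla Q(\theta_t)\|^2+\|y_t-\nabla Q(\theta_t)\|^2 .$$

The node's error is thus at most $2L\Delta/T+\max_t\mathbb E\|y_t-\nabla Q(\theta_t)\|^2$. We take $T$ and the batch size $b$ as large as needed.

For the first bound, let $y_t$ be the node's own batch mean. Its mean squared error is at most $h\zeta^2+\sigma^2/b$.

For the second bound, the node asks all nodes for batch means $g_j$ at $\theta_t$ and waits for $h$ answers. For a set $S$, write $\bar g_S$ for the mean and $V_S=\sum_{j\in S}\|g_j-\bar g_S\|^2$. The node chooses $m$ answers $S$ minimizing $V_S$, and sets $y_t=\bar g_S$. At least $m$ of the answers are correct, so $V_S\le V_{\mathcal C}$, where $V_{\mathcal C}$ includes the late answers.

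The between-group variance is at most the total variance. Hence, for any nonempty $I\subseteq S'$,

$$\|\bar g_I-\bar g_{S'}\|^2\le\frac{|S'\setminus I|}{|I|\,|S'|}\,V_{S'} . \tag{5}$$

Take $I=S\cap\mathcal C$. Then $|I|\ge v$, $|S\setminus I|\le f$ and $|\mathcal C\setminus I|\le2f$. Also $m\ge h/2$. Applying (5) with $S'=S$ and with $S'=\mathcal C$ gives $\|\bar g_S-\bar g_{\mathcal C}\|^2\le\frac{8f}{v}\cdot\frac{V_{\mathcal C}}h$. Therefore

$$\mathbb E\|y_t-\nabla Q(\theta_t)\|^2\le\frac{16f}v\Big(\zeta^2+\frac{\sigma^2}b\Big)+\frac{2\sigma^2}b .\qquad∎$$

**Proof of Theorem 2.** The lower bounds are Proposition 3. For the upper bounds, note that $\kappa_u\le\kappa_1$ and $\kappa_u\le(h/u)\kappa_h$. When $n>2f$, Theorem 1 with $P=[n]$ gives $\kappa_h\le Ck^2$.

- If $n\le2f$, Lemma 7 gives $\kappa_u\le h$.
- If $2f<n\le3f$, we obtain $\kappa_u\le\min\{h,\,Chk^2/u\}$.
- If $n>3f$, Lemma 7 gives $\kappa_u\le16f/(n-3f)$, and it remains to show that $\kappa_u=O(f/u)$. For $f\le n/4$, this follows from $n-3f\ge u/4$. For $f>n/4$, we have $h<3f$ and $k<2$, so $\kappa_u\le12Cf/u$. ∎
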